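# Algorithms for Near-Optimal Binary Segmentation of the Cartesian Product of Attributes in an Acyclic Database

Claude

*Autonomous unpublished manuscript*

**Abstract**—Morimoto, Fukuda, and Tokuyama seek the best binary split of a projected relation by treating all its conditional attributes as one attribute, whose domain is their Cartesian product. Their algorithms list the values that occur in this domain, and there can be exponentially many. We show that the listing can be avoided when the relation is a projection of an acyclic join. In randomized time polynomial in the size of the stored tables and in $1/\epsilon$, we compute a weighted table that preserves the minimum impurity of a binary split within a factor $1\pm\epsilon$. This holds for any number of classes and for all nonnegative, homogeneous, concave impurities at once. For a fixed number of classes, we obtain a fully polynomial randomized approximation scheme for the split of minimum gini, entropy, $\chi^2$, or misclassification impurity. Counting the distinct answers of an acyclic query and computing the Bayes error between two hidden Markov models are special cases. We also give such a scheme for the maximum gini, entropy, or $\chi^2$ gain, when the number of classes is fixed and each table has boundedly many rows for each assignment to its conditional attributes. Without the last restriction, the gain cannot be approximated within any constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

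**Index Terms**—Value groups, binary segmentation, decision tree, acyclic join, approximate counting, data reduction.

## 1 Introduction

We study how to split a relation into two segments of minimum impurity when the test may be any function of all the conditional attributes. Morimoto, Fukuda, and Tokuyama [1] pose this problem for a relation projected from a database. They solve it geometrically, starting from one vector of class counts for each combination of attribute values. When the relation comes from a join, the number of these vectors can be exponential in the size of the database. Our aim is a nearly optimal test in time polynomial in what is actually stored.

### 1.1 Value Groups on a Product Domain

The database consists of tables $T_1,\dots,T_m$ over categorical attributes. A table is a nonempty list of distinct rows, each with a positive integer multiplicity written in binary. In the natural join, multiplicities are multiplied. The schema is *acyclic* if the tables can be arranged in a tree in which the tables containing any given attribute form a connected subtree. Except in Section 4, we assume this.

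There is a *target attribute* $A$ with classes $a_1,\dots,a_k$, and there are *conditional attributes* $C_1,\dots,C_M$. All other attributes are *hidden*. The relation $R$ is the projection of the join onto the target and conditional attributes, with duplicates retained. Put
$$\mathrm{dom}(C)=\mathrm{dom}(C_1)\times\cdots\times\mathrm{dom}(C_M).$$
A *value group* is any $V\subseteq\mathrm{dom}(C)$, and it defines the binary segmentation $(V;\bar V)$. An *$r$-way segmentation* is a partition of $\mathrm{dom}(C)$ into $r$ value groups, some possibly empty. To *find* a segmentation means to output a polynomial-time test that tells which group contains a given $c\in\mathrm{dom}(C)$.

We use the following parameters.

- $L$ is the bit length of the input, and $D$ is the largest number of rows in a table.
- $b=O(L)$ is the number of binary digits in the product of the total multiplicities of the tables. The number of records $N=|R|$ is less than $2^b$.
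- The *ambiguity* $\rho$ is the larger of $k$ and the maximum number of rows of one table that agree on all its conditional attributes. With no hidden attributes, $\rho=k$.

### 1.2 Motivating Example

Table 1 shows three tables that share a hidden customer key.

TABLE 1. Three Tables Joined on "Id"

| Id, **Age** | Id, Color | Id, Size |
|---|---|---|
| 1, young | 1, white | 1, compact |
| 2, young | 2, black | 2, large |
| 3, old | 3, white | 3, large |
| 4, old | 4, black | 4, compact |

No test on "Color" alone or "Size" alone says anything about "Age." The value group {(white, compact), (black, large)} determines it. So there is good reason to work on the product domain.

Now take forty such tables, with three rows per customer in each. One customer then contributes $3^{40}$ combinations, and different customers contribute overlapping sets of combinations. Sampling records from the join gives estimates with additive error $\epsilon N$. Such an error can be exponentially larger than the impurity of the best split, and the better that split is, the less the estimate tells us. We want relative error.

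### 1.3 Main Results

An FPRAS is a randomized algorithm that has relative error at most $\epsilon$ with probability at least $1-\delta$, and runs in time polynomial in $L$, $1/\epsilon$, and $\log(1/\delta)$. For acyclic schemas we prove the following.

1. **Reduction to an explicit table** (Theorems 3.2 and 3.3). If $\min(k,r)$ is bounded, one randomized polynomial-time computation reduces $r$-way segmentation of the product domain to that of an explicit table. It loses a factor $1+O(\epsilon)$, simultaneously for all impurities in the sense of Section 2.2. For binary segmentation, $k$ and $\rho$ are unrestricted.
2. **Minimum impurity** (Corollary 3.1). For fixed $k$ and $r$, there is an FPRAS for each criterion in Table 2. For binary segmentation with arbitrary $k$, there is an FPRAS for squared error and for misclassification. For the gini index with arbitrary $k$, binary segmentation has a scheme that is polynomial for each fixed $\epsilon$.
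3. **Maximum gain** (Theorem 3.4). For bounded ambiguity, there is an FPRAS for the binary segmentation of maximum gini, entropy, or $\chi^2$ gain.

Section 4 shows that the bounds on $\min(k,r)$ and on $\rho$, and the restriction on the schema, cannot simply be dropped unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The algorithm joins the tables one at a time and keeps only a weighted sample of the partial count vectors. The difficulty is that later tables can amplify a rare vector by an exponential factor. We choose sampling probabilities that protect against every possible continuation of the join.

## 2 Value Group

### 2.1 Stamp Points

For $c\in\mathrm{dom}(C)$, let $x_j(c)$ be the number of records of $R$ with value $c$ and class $a_j$. Following [1], we call $x(c)=(x_1(c),\dots,x_k(c))$ an *atomic stamp point*, and $x(V)=\sum_{c\in V}x(c)$ the stamp point of $V$. Write $x(R)$ for the total, $|z|=\sum_j z_j$, and $\pi=x(R)/N$. Since $x(R)$ is easy to compute (Section 3.1), we may assume that every class occurs in $R$.

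A *weighted list* $\mu$ assigns positive integer weights to finitely many nonzero, nonnegative integer vectors. Its total weight is $|\mu|$, and we write
$$\mu[q]=\sum_u\mu(u)q(u).$$
Let $\nu$ be the list in which $\nu(z)$ is the number of values $c$ with $x(c)=z$. We never construct $\nu$.

### 2.2 Criteria for Segmentation

An *impurity* is a concave function $H:\mathbb R_{\ge0}^k\to\mathbb R_{\ge0}$ with $H(\lambda z)=\lambda H(z)$ for $\lambda\ge0$. The impurity of a segmentation $V_1,\dots,V_r$ is $\sum_a H(x(V_a))$. Table 2 gives examples, with $p=z/|z|$. In the last row the classes are rational numbers and $\bar a=\sum_jp_ja_j$.

TABLE 2. Impurities and Their Tangents

| Criterion | $H(z)$ | Tangent $\theta_j$ at $z$ |
|---|---|---|
| gini | $\sum_j z_j(1-p_j)$ | $\sum_l([l=j]-p_l)^2$ |
| entropy | $\sum_j z_j\ln(1/p_j)$ | $\ln(1/p_j)$ |
| $\chi^2$ | $\sum_j z_j(1-p_j)/\pi_j$ | $\sum_l([l=j]-p_l)^2/\pi_l$ |
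| misclassification | $\sum_jz_j-\max_jz_j$ | 0 for one majority class, 1 otherwise |
| squared error | $\sum_jz_j(a_j-\bar a)^2$ | $(a_j-\bar a)^2$ |

The *gain* of $V$ is $H(x(R))-H(x(V))-H(x(\bar V))$. For the first three rows, the gain is the objective function of [1], up to normalization. Minimum impurity and maximum gain have the same optimal solutions, but they are different approximation problems.

### 2.3 Tangents of the Objective Functions

We allow vectors $\theta\in[0,\infty]^k$, with $0\cdot\infty=0$. Such a vector *dominates* $H$ if $\langle\theta,y\rangle\ge H(y)$ for all $y\ge0$. It is a *tangent* at $z$ if also $\langle\theta,z\rangle=H(z)$.

Every $z$ has a tangent. Restrict $H$ to the coordinates where $z$ is positive, take a supergradient at $z$, and put $\theta_j=\infty$ in the other coordinates. Homogeneity gives both required relations, and $H\ge0$ gives $\theta\ge0$.

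For a tuple $\theta=(\theta^1,\dots,\theta^r)$, define
$$g_\theta(z)=\min_{1\le a\le r}\langle\theta^a,z\rangle .$$
The next lemma is the familiar nearest-centroid argument [2], [3].

**Lemma 2.1.** *The following hold for any finite collection of atomic stamp points $x(c)$.*

*(a) Suppose that every $\theta^a$ dominates $H$. Assigning each $c$ to an index $a$ that minimizes $\langle\theta^a,x(c)\rangle$ gives a segmentation of impurity at most $\sum_cg_\theta(x(c))$.*

*(b) If $\theta^a$ is a tangent at $x(V_a)$ for a segmentation $V_1,\dots,V_r$, then $\sum_cg_\theta(x(c))$ is at most the impurity of that segmentation.*

**Proof.** In (a), $\sum_aH(x(V_a))\le\sum_a\langle\theta^a,x(V_a)\rangle=\sum_cg_\theta(x(c))$. In (b), $\sum_cg_\theta(x(c))\le\sum_a\langle\theta^a,x(V_a)\rangle=\sum_aH(x(V_a))$. □

For $r=2$ and finite $\theta$, evaluating $\nu[g_\theta]$ amounts to a *hand probe* [1] of the convex hull of all stamp points, in direction $\theta^2-\theta^1$. We will approximate all these values at once.

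### 2.4 Related Work

For an explicit table, sorting solves the two-class and squared error problems [4]. For fixed $k$ and $r$, the vertices of the convex hull of all tuples $(x(V_1),\dots,x(V_r))$ can be listed in polynomial time, each with a segmentation [5]; the case $r=2$ is the enumeration method of [1]. For large $k$ there are heuristics [6] and constant-factor algorithms [7]. All these methods read the full list of atomic stamp points.

Aggregates over acyclic joins are computed by the message passing that goes back to Yannakakis [8]. It has been used to build decision trees whose tests concern one attribute at a time [9]. Algorithms and coresets for clustering over joins [10], [11] treat the coordinates of a joined tuple as the point to be clustered. Our points are vectors of grouped counts, each a sum over the hidden attributes.

The closest earlier result is the FPRAS of Arenas, Croquevielle, Jayaram, and Riveros for the number of distinct answers to a conjunctive query of bounded hypertree width [12]. It builds on their FPRAS for nondeterministic automata [13]. Example 3.1 shows that this count is the optimum of one particular two-class segmentation problem.

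Also close is the approximation of total variation distance between product distributions [14], and between Markov chains [15]. The algorithm of [15] shortens a list of likelihood ratios after each coordinate, and we borrow this alternation. Using $\ell_1$ row sampling [16] as the shortening step would approximate $\sum_c|\langle\theta,x(c)\rangle|$. We recall that idea being used for mixture models, and we do not claim it. It does not give our results, because the identity $2\min(y,y')=y+y'-|y-y'|$ loses all relative accuracy when the minimum is small.

Our scores are sensitivity bounds in the sense of Langberg and Schulman [17]. Their form is related to the estimator of Karp, Luby, and Madras for unions of sets [18]. We know of no earlier polynomial-time algorithm with a relative error guarantee for optimal segmentation of the product domain of a projected join.

## 3 Algorithms

### 3.1 Preparation

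We first express the atomic stamp points as the outputs of a tree of bilinear maps.

**Lemma 3.1.** *In polynomial time one can construct a binary tree with $m$ leaves, a list of at most $D$ vectors at each leaf, and a bilinear map with nonnegative coefficients at each internal node, with the following properties. Choose one vector at each leaf and evaluate the tree.*

*(a) Every node receives a vector of dimension at most $D$, with entries in $\{0,\dots,2^b-1\}$, at most $\rho$ of them nonzero.*

*(b) Over all choices, the nonzero vectors at the root, counted with multiplicity, form $\nu$.*

**Proof.** Root the join tree at a table containing $A$. Each table $T$ gives a leaf. This leaf has one vector for each assignment $\gamma$ to the conditional attributes of $T$ that occurs in $T$. The vector is indexed by the rows of $T$. Its entry is the multiplicity of the row if the row agrees with $\gamma$, and zero otherwise.

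Proceeding upward, let each table absorb its children one at a time. If $u$ is the current vector of $T$ and $u'$ is the final vector of a child $T'$, the new vector of $T$ is
$$u''_y=u_y\sum_{y'\sim y}u'_{y'}.$$
The sum is over the rows $y'$ of $T'$ that agree with $y$ on the common attributes. Each absorption is an internal node. At the end, add up the entries by class, and compose this linear map with the last operation.

By induction and the connectedness condition, the entry at $y$ counts the tuples of the partial join that extend $y$ and agree with all the chosen assignments. Absorption does not enlarge the support. This proves (a).

If the chosen assignments conflict, the root receives zero. Otherwise they are the restrictions of a unique $c$, and the root receives $x(c)$. Every $c$ with $x(c)\ne0$ arises exactly once, which proves (b). □

Thus $x(c)$ is computable in polynomial time for any given $c$. Replacing each leaf list by its sum gives $x(R)$.

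### 3.2 Sketching Algorithm

**Definition 3.1 (Score rule).** *Let $\mathcal G$ be a family of nonnegative functions on $\mathbb R_{\ge0}^k$ that vanish at $0$. Let $\mu$ range over the nonempty weighted lists of vectors satisfying Lemma 3.1(a). A score rule of total $\sigma$ for $\mathcal G$ assigns to each such list numbers $\tau(u)\ge\mu(u)/|\mu|$, with $\sum_u\tau(u)\le\sigma$, such that*
$$\mu(u)\,g(\Lambda u)\le\tau(u)\sum_{u'}\mu(u')\,g(\Lambda u')\tag{1}$$
*for every listed $u$, every $g\in\mathcal G$, and every nonnegative matrix $\Lambda$ of the appropriate size.*

The matrix $\Lambda$ stands for the rest of the join.

**Algorithm 3.1 (Sketching).** The input includes a score rule and a positive integer $s$.

1. Give each leaf its list, with unit weights.
2. For each internal node, children before parents:
   - a. Apply its bilinear map to all pairs from the two children's lists, multiplying the weights. Drop the zero vector and merge equal vectors. Call the result $\mu_0$.
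   - b. Compute the scores of $\mu_0$. Let $P(u)$ be the least number of the form $2^{-e}$, with $e$ a nonnegative integer, that is at least $\min(1,s\tau(u))$.
   - c. Keep each $u$ independently with probability $P(u)$, and give it weight $\mu_0(u)/P(u)$.
   - d. Abort if more than $12s\sigma$ vectors are kept.
3. Return the list $\mu$ at the root, called the *sketch*.

Every kept vector results from an actual choice at the leaves, so the support of $\mu$ lies in that of $\nu$. The weights remain integers. Since $P(u)\ge\mu_0(u)/|\mu_0|$, each new weight is at most $|\mu_0|$. Hence no weight exceeds $(12s\sigma D)^m$. Apart from computing the scores, the time is polynomial in $L$, $s$, and $\sigma$.

**Theorem 3.1.** *Let $\mathcal Q$ be a finite nonempty set of pairs $(q,g)$ such that $g\in\mathcal G$, $q(0)=0$, and $|q|\le g$ on the support of $\nu$. Let $0<\eta,\delta<1$ and*
$$s\ge12m^2\eta^{-2}\ln(8m|\mathcal Q|/\delta).$$
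*With probability at least $1-\delta$, Algorithm 3.1 does not abort, and*
$$|\mu[q]-\nu[q]|\le\eta\,\nu[g]\quad\text{for all }(q,g)\in\mathcal Q.$$

**Proof.** First ignore Step 2d. After $i$ internal nodes have been processed, call a list *current* if it has not yet been used by its parent. Choose one vector from each current list, evaluate the rest of the tree, and multiply $q$ of the root vector by the product of the chosen weights. Let $F_i(q)$ be the sum over all choices. Then $F_0(q)=\nu[q]$ and $F_{m-1}(q)=\mu[q]$.

Fix $(q,g)\in\mathcal Q$, consider the $i$th node, and condition on all earlier steps. Once vectors are chosen from the current lists outside its subtree, the root vector is a nonnegative linear function of the vector at this node. So there are weights $\kappa_\Lambda\ge0$ such that the functions
$$Q(u)=\sum_\Lambda\kappa_\Lambda q(\Lambda u),\qquad G(u)=\sum_\Lambda\kappa_\Lambda g(\Lambda u)$$
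satisfy $F_{i-1}(q)=\mu_0[Q]$ and $F_{i-1}(g)=\mu_0[G]$. Write $F$ for the latter number.

For listed $u$, each $\Lambda u$ is zero or an atomic stamp point, so $|Q(u)|\le G(u)$. Summing (1) with weights $\kappa_\Lambda$ gives $\mu_0(u)G(u)\le\tau(u)F$. If $\xi_u$ indicates that $u$ is kept, then
$$F_i(q)-F_{i-1}(q)=\sum_u\mu_0(u)Q(u)\left(\frac{\xi_u}{P(u)}-1\right).$$

The terms are independent and have mean zero. Those with $P(u)=1$ vanish. For the others, $P(u)\ge s\tau(u)$, so the term has absolute value at most $F/s$ and variance at most $(F/s)\mu_0(u)G(u)$. The total variance is therefore at most $F^2/s$. Bernstein's inequality gives
$$\Pr\left[|F_i(q)-F_{i-1}(q)|>\frac{\eta}{2m}F_{i-1}(g)\right]\le2\exp\left(-\frac{s\eta^2}{12m^2}\right).$$
If $F=0$, the difference is zero and the bound is trivial. The same bound holds with $g$ in place of $q$.

With probability at least $1-\delta/2$, none of these events occurs for any node or pair. In that case
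$$F_i(g)\le\left(1+\frac{\eta}{2m}\right)^m\nu[g]\le2\nu[g]$$
for all $i$. Adding the increments of $F_i(q)$ gives the claimed inequality.

Finally, the expected number of vectors kept at a node is at most $2s\sigma$. By the Chernoff bound, more than $12s\sigma$ are kept with probability at most $2^{-12s\sigma}$. Since $\sigma\ge1$, the total probability of aborting is at most $\delta/2$. □

The algorithm needs only an upper bound on $\ln|\mathcal Q|$. It does not need to know $\mathcal Q$.

### 3.3 Minimum Impurity Algorithm

#### 3.3.1 Hand Probing with Relative Error

Let $\mathcal G_t$ consist of the functions $g(z)=\Phi(\Theta z)$, where $\Theta$ is a nonnegative $t\times k$ matrix and $\Phi:\mathbb R_{\ge0}^t\to\mathbb R_{\ge0}$ is nondecreasing and positively homogeneous.

There are exponentially many ways to round all the entries of a vector to powers of two. The following proof uses the fact that only $t$ entries matter at a time.

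**Lemma 3.2.** *The family $\mathcal G_t$ has a score rule of total $2D(Db)^t$, computable in time polynomial in $(Db)^t$ and the size of the list.*

**Proof.** For a $t$-tuple $i$ of coordinates and for $e\in\{0,\dots,b-1\}^t$, let $B(i,e)$ be the set of listed vectors $u$ such that
$$2^{e_a}\le u_{i_a}<2^{e_a+1}\quad(a=1,\dots,t).$$
Write $\mu(B)$ for the total weight of a set $B$, and put
$$\tau(u)=2D\sum_{(i,e):\,u\in B(i,e)}\frac{\mu(u)}{\mu(B(i,e))}.$$
Each nonempty $B(i,e)$ contributes $2D$ to $\sum_u\tau(u)$. Every listed vector belongs to some $B(i,e)$, so $\tau(u)\ge\mu(u)/|\mu|$.

Fix $g$, $\Lambda$, and $u$, and let $W=\Theta\Lambda$. For each $a$, choose $i_a$ in the support of $u$ to maximize $W_{a,i_a}u_{i_a}$. Choose $e$ so that $u\in B=B(i,e)$. For every $u'\in B$,
$$(Wu')_a\ge W_{a,i_a}u'_{i_a}\ge\tfrac12W_{a,i_a}u_{i_a}\ge\frac{(Wu)_a}{2D}.$$
Hence $g(\Lambda u')\ge g(\Lambda u)/(2D)$. The sum on the right of (1) is therefore at least $\mu(B)g(\Lambda u)/(2D)$. Since $\tau(u)\ge2D\mu(u)/\mu(B)$, inequality (1) follows. □

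**Theorem 3.2.** *Let the schema be acyclic, and let $t=\min(k,r)$ and $0<\epsilon,\delta<1$. In time polynomial in $L^t$, $r$, $1/\epsilon$, and $\log(1/\delta)$, one can compute a sketch $\mu$ such that, with probability at least $1-\delta$,*
$$(1-\epsilon)\,\nu[g_\theta]\le\mu[g_\theta]\le(1+\epsilon)\,\nu[g_\theta]\tag{2}$$
*simultaneously for all $\theta^1,\dots,\theta^r\in[0,\infty]^k$.*

**Proof.** For finite $\theta$, the function $g_\theta$ belongs to $\mathcal G_r$, with $\Phi=\min$. It also belongs to $\mathcal G_k$, with $\Theta$ the identity. We may therefore use the rule of Lemma 3.2 with $t=\min(k,r)$.

Cut the orthant $\mathbb R_{\ge0}^{rk}$ by the hyperplanes
$$\langle\theta^a-\theta^{a'},z\rangle=0\qquad\left(a\ne a',\ \ 0\ne z\in\{0,\dots,2^b-1\}^k\right).$$
Each closed cell is a pointed polyhedral cone, on which $\nu[g_\theta]$ and $\mu[g_\theta]$ are linear in $\theta$. So (2) holds throughout the orthant if it holds on the extreme rays of all cells.

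Each ray is determined by $rk-1$ of these hyperplanes and the coordinate hyperplanes. Thus there are at most $(r^22^{bk}+rk)^{rk}$ rays, and they do not depend on the random choices. Let $\mathcal Q$ contain $(g_\theta,g_\theta)$ for one nonzero $\theta$ on each ray. Then $\ln|\mathcal Q|=O(rk(bk+\log r))$. Theorem 3.1 with $\eta=\epsilon$ proves (2) for finite $\theta$.

For infinite entries, replace $\infty$ by a finite number and let that number increase without bound. □

For binary segmentation, the sketch has $O(m^2D^3b^2\epsilon^{-2}(k^2b+\log(m/\delta)))$ vectors. Its construction does not involve the impurity.

#### 3.3.2 From the Sketch to a Value Group

**Algorithm 3.2 (Minimum Impurity)**

1. Compute the sketch $\mu$ of Theorem 3.2.
2. Regard each listed $z$ as an atomic value with stamp point $\mu(z)z$. Find an $r$-way segmentation of this explicit table.
3. Compute tangents $\theta^1,\dots,\theta^r$ of $H$ at the stamp points of its segments.
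4. Output the test that sends $c$ to the first index $a$ minimizing $\langle\theta^a,x(c)\rangle$.

**Theorem 3.3.** *Suppose that (2) holds, and let $H$ be any impurity. If Step 2 is within a factor $\alpha$ of the minimum impurity on the sketch, then the output is within a factor $\alpha(1+\epsilon)/(1-\epsilon)$ of the minimum over all $r$-way segmentations of $\mathrm{dom}(C)$.*

**Proof.** Let $\mathrm{OPT}$ be the latter minimum, and let $\theta_*$ consist of tangents for an optimal segmentation. By Lemma 2.1 and (2), the minimum impurity on the sketch is at most
$$\mu[g_{\theta_*}]\le(1+\epsilon)\nu[g_{\theta_*}]\le(1+\epsilon)\mathrm{OPT}.$$
By Lemma 2.1(b), the tangents of Step 3 satisfy $\mu[g_\theta]\le\alpha(1+\epsilon)\mathrm{OPT}$. By Lemma 2.1(a), the output has impurity at most $\nu[g_\theta]\le\mu[g_\theta]/(1-\epsilon)$. □

The proof also places $\mu[g_\theta]$ between $(1-\epsilon)\mathrm{OPT}$ and $\alpha(1+\epsilon)\mathrm{OPT}$, so we obtain an estimate of the optimal value. Rounding the tangents upward by a factor of at most $1+\epsilon$ preserves domination and costs at most that factor.

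**Corollary 3.1.** *For acyclic schemas, the following hold, both for finding a segmentation of minimum impurity and for estimating its impurity.*

*(a) For fixed $k$ and $r$, there is an FPRAS for each criterion in Table 2.*

*(b) For $r=2$ and arbitrary $k$, there is an FPRAS for squared error and for misclassification.*

*(c) For $r=2$, arbitrary $k$, and each fixed $\epsilon>0$, there is a randomized polynomial-time $(1+\epsilon)$-approximation for the gini index.*

**Proof.** It remains to carry out Step 2.

For (a), a concave function attains its minimum over a polytope at a vertex. List the vertices by [5], and evaluate the impurity at each to relative precision $\epsilon$.

For (b), sort the values by their means and try all cuts [4], or try all pairs of majority classes, respectively.

For (c), the gini tangent $\theta$ at a distribution $p$ satisfies
$$\langle\theta,z\rangle=H(z)+|z|\,\big\|z/|z|-p\big\|_2^2.$$
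So Step 2 is weighted 2-means plus a nonnegative constant. The average of $\lceil1/\epsilon\rceil$ independent weighted draws from a cluster is a center whose expected cost is at most $1+\epsilon$ times the optimum for that cluster [19]. It suffices to try all pairs of such averages. □

**Example 3.1.** Take any acyclic join with output attributes $C$, and add a two-valued attribute $A$ to every table. The rows of class 1 are the original rows. The rows of class 2 are their distinct projections onto the conditional attributes, with multiplicity one and with a dummy value for each hidden attribute. Then $x_2(c)\le1$, with equality whenever $x_1(c)>0$. The minimum misclassification impurity of a binary split is $\sum_c\min(x_1(c),x_2(c))$, which is the number of distinct answers. Corollary 3.1 thus contains the counting theorem of [12] for acyclic queries.

**Example 3.2.** Two hidden Markov models with rational parameters, observed for $M$ steps, are described by a chain of tables $T_i(A,Z_{i-1},Z_i,C_i)$. The multiplicities are the probabilities with denominators cleared. Corollary 3.1 estimates the Bayes error of deciding between the models within a factor $1\pm\epsilon$, even if that error is exponentially small. The time is polynomial in $M$, the size of the models, and $1/\epsilon$.

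### 3.4 Maximum Gain Algorithm

Theorem 3.3 controls the gain only up to an additive error proportional to the minimum impurity. We now obtain relative error for the gini, $\chi^2$, and entropy gains when $\rho$ is bounded.

For these criteria, the gain of $V$ equals $f(x(V))+f(x(\bar V))$, where
$$f(z)=|z|\sum_j\varphi_j(z_j/|z|)$$
and $\varphi_j(y)$ is, respectively,
$$(y-\pi_j)^2,\qquad\frac{(y-\pi_j)^2}{\pi_j},\qquad y\ln\frac y{\pi_j}-y+\pi_j.$$
The function $f$ is nonnegative, convex, and homogeneous, and hence subadditive. Let $\Gamma$ be the maximum gain, and let $I=\nu[f]$. We use the elementary bounds
$$\frac{(y-y')^2}{2\max(y,y')}\le y\ln\frac y{y'}-y+y'\le\frac{(y-y')^2}{y'}.\tag{3}$$

The first lemma is a level-set argument of the kind used in [20].

**Lemma 3.3.** $I\le24kb\,\Gamma$.

**Proof.** If an atomic class frequency $y=x_j(c)/|x(c)|$ differs from $\pi_j$, it differs by at least $N^{-2}$. Then $N^{-4}/2\le\varphi_j(y)\le N$. This range meets at most $6b$ intervals $[2^e,2^{e+1})$.

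Classify the nonzero terms $|x(c)|\varphi_j(y)$ of $I$ by $j$, by the sign of $y-\pi_j$, and by $e$. Some class sums to at least $I/(12kb)$. Let $V$ be its set of values $c$.

The frequency of $a_j$ in $V$ is an average of the frequencies of its members, and $\varphi_j$ is monotone on each side of $\pi_j$. Hence $\Gamma\ge f(x(V))\ge2^e|x(V)|\ge I/(24kb)$. □

**Lemma 3.4.** *For each probability vector $p$ and each $0<\epsilon<1$, there is a linear form $\ell_p$ such that $\ell_p(p)\ge(1-\epsilon)f(p)$ and*
$$-f(z)-\frac2\epsilon f(p)|z|\le\ell_p(z)\le f(z)\quad\text{for all }z\ge0.$$

**Proof.** For gini and $\chi^2$, we have $f(z)=\|z-|z|\pi\|^2/|z|$ in a suitable inner product. For every vector $v$,
$$2\langle v,z-|z|\pi\rangle-\|v\|^2|z|\le f(z).$$
Let $\ell_p$ be the left side with $v=p-\pi$. Then $\ell_p(p)=f(p)=\|v\|^2$. The same inequality for $-v$ gives the lower bound.

For entropy, put $\hat p=(1-\epsilon)p+\epsilon\pi$ and $\ell_p(z)=\sum_jz_j\ln(\hat p_j/\pi_j)$. Gibbs' inequality gives $\ell_p\le f$. Concavity of the logarithm gives $\ell_p(p)\ge(1-\epsilon)f(p)$.

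Let $Z=\sum_j\pi_j^2/\hat p_j$. Gibbs' inequality for the distribution $\pi_j^2/(Z\hat p_j)$ gives $-\ell_p(z)\le f(z)+|z|\ln Z$. Since $\hat p_j\ge\epsilon\max(\hat p_j,\pi_j)$, inequality (3) and convexity yield
$$\ln Z\le Z-1=\sum_j\frac{(\hat p_j-\pi_j)^2}{\hat p_j}\le\frac2\epsilon f(\hat p)\le\frac2\epsilon f(p).\qquad\square$$

Let $\mathcal G_{\rm quad}$ consist of the finite sums of functions $\langle\alpha,z\rangle^2/\langle\beta,z\rangle$, where $\alpha$ is arbitrary and $\beta\ge0$. A term is taken to be zero when its denominator is zero.

**Lemma 3.5.** *The family $\mathcal G_{\rm quad}$ has a score rule of total $3\rho(Db)^\rho$, computable in time polynomial in the size of the list.*

**Proof.** Put two vectors in the same bucket if they have the same support and the same $\lfloor\log_2u_i\rfloor$ on that support. There are at most $(Db)^\rho$ buckets. For $u$ in a bucket $B$, define the usual leverage score
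$$\lambda(u)=\mu(u)\,u^{\mathsf T}\Big(\sum_{u'\in B}\mu(u')u'u'^{\mathsf T}\Big)^{+}u,$$
where $+$ denotes the pseudoinverse. The leverage scores in $B$ add up to the rank of this matrix, which is at most $\rho$. By the Cauchy–Schwarz inequality,
$$\mu(u)\langle\alpha,\Lambda u\rangle^2\le\lambda(u)\sum_{u'\in B}\mu(u')\langle\alpha,\Lambda u'\rangle^2.$$

Within $B$, the denominators $\langle\beta,\Lambda u'\rangle$ are either all zero or within a factor two of one another. So $\tau(u)=2\lambda(u)+\mu(u)/|\mu|$ satisfies (1) for each term, and hence for sums of terms. □

**Algorithm 3.3 (Maximum Gain)**

1. Run Algorithm 3.1 with the rule of Lemma 3.5. Choose $s$ as in Theorem 3.1, with $\eta=\epsilon^2/(5000kb^2)$ and $|\mathcal Q|=(6\cdot2^{bk})^{2k}+2$.
2. By vertex enumeration, find a binary split of the sketch whose stamp points $z,z'$ maximize $f(z)+f(z')$.
3. Let $p,p'$ be the class distributions of its two sides, using $\pi$ for an empty side. Output $V=\{c:\ell_p(x(c))\ge\ell_{p'}(x(c))\}$.

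**Theorem 3.4.** *For acyclic schemas of bounded ambiguity, there is an FPRAS for the binary segmentation of maximum gini, $\chi^2$, or entropy gain. In particular, this holds for fixed $k$ when there are no hidden attributes.*

**Proof.** Since $k\le\rho$, Algorithm 3.3 takes polynomial time. Let $\epsilon<1/5$. We may assume $I>0$, since otherwise all gains are zero.

*A majorant.* For gini and $\chi^2$, put $\Delta=f$. For entropy, put
$$\Delta(z)=6b\sum_j\frac{(z_j-\pi_j|z|)^2}{z_j+\pi_j|z|}.$$
We claim that $f\le\Delta\le12bf$. Only entropy needs an argument. Apply (3) with $y=z_j$ and $y'=\pi_j|z|$. Its lower bound gives $\Delta\le12bf$. If $y\le2y'$, its upper bound is at most $3(y-y')^2/(y+y')$. If $y>2y'$, its middle term is at most $y\ln N\le by$, while $(y-y')^2/(y+y')\ge y/6$. This gives $f\le\Delta$.

Define
$$g(z)=\Delta(z)+\frac{192\,bI}{\epsilon N}\,|z|.$$
The functions $\Delta$, $|z|=|z|^2/|z|$, and $g$ belong to $\mathcal G_{\rm quad}$. We have $\nu[g]\le204bI/\epsilon$, so Lemma 3.3 gives $\eta\,\nu[g]\le\epsilon\Gamma$.

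*A uniform estimate.* Let $X$ be the support of $\nu$, so that $|X|\le2^{bk}$. Call a pair $(\ell,\ell')$ of linear forms *admissible* if $|\max(\ell,\ell')|\le g$ on $X$.

Prescribe, for each $z\in X$, either $\ell(z)\ge\ell'(z)$ or $\ell(z)\le\ell'(z)$. The admissible pairs obeying the prescription form a polyhedron in $\mathbb R^{2k}$. On it, the error $\mu[\max(\ell,\ell')]-\nu[\max(\ell,\ell')]$ is linear and bounded. The error is therefore constant on each minimal face, and attains its extremes on minimal faces.

Each minimal face is an affine subspace defined by at most $2k$ of the $5|X|$ equations
$$\ell(z)=\ell'(z),\qquad\ell(z)=\pm g(z),\qquad\ell'(z)=\pm g(z).$$
Over all prescriptions, there are at most $(6|X|)^{2k}$ such faces. Let $\mathcal Q$ contain $(\max(\ell,\ell'),g)$ for one pair from each face, together with $(\Delta,\Delta)$ and $(|\cdot|,|\cdot|)$.

By Theorem 3.1, with probability at least $1-\delta$, we have $\mu[f]\le\mu[\Delta]\le24bI$ and $\mu[|\cdot|]\ge N/2$, and every admissible pair satisfies
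$$\big|\mu[\max(\ell,\ell')]-\nu[\max(\ell,\ell')]\big|\le\epsilon\Gamma.\tag{4}$$

*Comparing the two tables.* Take any binary split of the full domain or of the sketch, with class distributions $p,p'$. Its heavier side, say the first, has at least $N/4$ records. Subadditivity gives $f(p)\le96bI/N$. By Lemma 3.4,
$$-g\le\ell_p\le\max(\ell_p,\ell_{p'})\le f\le g.$$
So the pair of forms belonging to any such split is admissible.

For an optimal split of the full domain, this pair has $\nu[\max]\ge(1-\epsilon)\Gamma$. By (4), it has $\mu[\max]\ge(1-2\epsilon)\Gamma$. Both forms are at most $f$, so splitting the sketch according to the larger form shows that Step 2 attains at least $(1-2\epsilon)\Gamma$.

The pair in Step 3 therefore has $\mu[\max]\ge(1-3\epsilon)\Gamma$, and by (4) it has $\nu[\max]\ge(1-4\epsilon)\Gamma$. The gain of the output is at least $\nu[\max]$. Also $\mu[\max]\le(1+\epsilon)\Gamma$, so this number estimates $\Gamma$.

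Since $\Gamma\ge N^{-4}/2$, computing the logarithms to polynomially many bits costs at most another $\epsilon\Gamma$. Rescaling $\epsilon$ completes the proof. □

## 4 Hardness

With unbounded ambiguity, the two approximation problems separate: impurity has an FPRAS for two classes, while gain is hard.

**Theorem 4.1.** *Let $k=2$, let the criterion be gini, entropy, or $\chi^2$, and let $\alpha\ge1$ be a constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for all acyclic schemas estimates the maximum gain within a factor $\alpha$, or finds a value group whose gain is within that factor.*

**Proof.** Take a DNF formula with variables $C_1,\dots,C_n$ and $h\ge1$ consistent terms. Let $K=8^{n+h}$. Use a hidden attribute $Z\in\{0,\dots,h\}$ and one more conditional attribute $Y\in\{1,2\}$.

In the table $T_0(A,Y,Z)$, every row with $Z\ge1$ has multiplicity $K$. The rows with $Z=0$ are those with $A=Y$, and they have multiplicity one. The table $T_i(Z,C_i)$ lists the values of $C_i$ allowed by term $Z$, with both values allowed for $Z=0$. The schema is a star, and
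$$x_j(c,y)=K\cdot\mathrm{sat}(c)+[j=y],$$
where $\mathrm{sat}(c)$ is the number of terms satisfied by $c$.

The classes are balanced. For a split, let $w$ be the number of records on the lighter side, and let $e$ be the difference between its two class counts. For all three criteria, using Pinsker's inequality and (3) for entropy,
$$\frac{e^2}{2w}\le\text{gain}\le\frac{2e^2}{w}.$$

Suppose the formula is not a tautology. Then some atomic stamp point is $(1,0)$, so $\Gamma\ge1/2$. Since $|e|\le2^n$ and $N\ge K$, an $\alpha$-approximate split has $w/N\le\alpha4^{n+1}/K$, which is exponentially small.

Suppose the formula is a tautology. Then every atomic value has between $2K$ and $3Kh$ records. Thus $|e|\le w/(2K)$, and the gain is at most $w/(2K^2)$. In particular, $\Gamma\le2h2^n/K$. The split on $Y$ has $e=2^n\ge N/(6Kh)$, so its gain is at least $N/(36K^2h^2)$. An $\alpha$-approximate split therefore has $w/N\ge1/(18\alpha h^2)$.

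For large formulas, an estimate of $\Gamma$ distinguishes the two cases. So does a membership test, because we can sample records of $R$ and estimate $w/N$. To sample, choose a row of $T_0$ in proportion to the number of records it generates, and set the free variables uniformly. Deciding whether a DNF formula is a tautology is coNP-complete. □

**Theorem 4.2.** *Let $H(z)=\min_jz_j$, which is the misclassification impurity when $k=2$.*

*(a) For acyclic schemas with $k=r$ part of the input, it is NP-hard to decide whether the minimum impurity is positive.*

*(b) The same holds for arbitrary schemas with $k=r=2$.*

*(c) For acyclic schemas with $k=r=2$ and no hidden attributes, computing the minimum impurity exactly is #P-hard.*

**Proof.** When $r=k$, the minimum impurity is $\sum_c\min_jx_j(c)$. Superadditivity gives the lower bound, and grouping the values by a minimizing $j$ attains it.

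For (a), take a CNF formula with $k$ clauses, and let a hidden attribute $Z$ range over the literals. The table $T_0(A,Z)$ lists the literals of each clause. The table $T_i(Z,C_i)$ lists the values of $C_i$ compatible with $Z$ being true. Then $x_j(c)$ is the number of true literals in clause $j$. The sum is positive exactly when the formula is satisfiable.

For (b), take a graph, and give each edge a table listing the ordered pairs of distinct colors out of three. Add a one-column table containing both classes. The sum is positive exactly when the graph is 3-colorable.

For (c), tables $T_i(A,C_i)$ encode two product distributions, after denominators are cleared. Up to a known factor, the sum is one minus their total variation distance. Computing that distance is #P-hard [21]. □

## 5 Concluding Remarks

For acyclic schemas, minimizing the impurity of a binary split of the Cartesian product is no harder to approximate than the same problem on an explicit table. One sketch serves every impurity, and geometric searches such as those of [1] can then be run on it. For the gain, relative error is attainable when the ambiguity is bounded and is hard in general.

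Theorems 3.2 and 3.3 extend to schemas of bounded treewidth. Form one table for each bag of a tree decomposition, and charge the multiplicities of each original table to one bag containing its attributes. The result is an acyclic database of polynomial size with the same join.

The polynomials in our bounds have high degree, and we have not run experiments. Reducing the dependence on $D$ is the main practical question. A deterministic version of Theorem 3.2 would give a deterministic approximation scheme for counting the solutions of a DNF formula.

## References

[1] Y. Morimoto, T. Fukuda, and T. Tokuyama, "Algorithms for Finding Attribute Value Group for Binary Segmentation of Categorical Databases," *IEEE Trans. Knowledge and Data Eng.*, vol. 14, no. 6, 2002.

[2] P.A. Chou, "Optimal Partitioning for Classification and Regression Trees," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 13, no. 4, 1991.

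[3] D. Burshtein, V. Della Pietra, D. Kanevsky, and A. Nádas, "Minimum Impurity Partitions," *Annals of Statistics*, vol. 20, no. 3, 1992.

[4] L. Breiman, J.H. Friedman, R.A. Olshen, and C.J. Stone, *Classification and Regression Trees*. Wadsworth, 1984.

[5] S. Onn and L.J. Schulman, "The Vector Partition Problem for Convex Objective Functions," *Math. of Operations Research*, vol. 26, no. 3, 2001.

[6] D. Coppersmith, S.J. Hong, and J.R.M. Hosking, "Partitioning Nominal Attributes in Decision Trees," *Data Mining and Knowledge Discovery*, vol. 3, 1999.

[7] E. Laber, M. Molinaro, and F. de A. Mello Pereira, "Binary Partitions with Approximate Minimum Impurity," *Proc. ICML*, 2018.

[8] M. Yannakakis, "Algorithms for Acyclic Database Schemes," *Proc. VLDB*, 1981.

[9] M. Schleich, D. Olteanu, M. Abo Khamis, H.Q. Ngo, and X. Nguyen, "A Layered Aggregate Engine for Analytics Workloads," *Proc. SIGMOD*, 2019.

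[10] B. Moseley, K. Pruhs, A. Samadian, and Y. Wang, "Relational Algorithms for k-Means Clustering," *Proc. ICALP*, 2021.

[11] J. Chen, Q. Yang, R. Huang, and H. Ding, "Coresets for Relational Data and the Applications," *Proc. NeurIPS*, 2022.

[12] M. Arenas, L.A. Croquevielle, R. Jayaram, and C. Riveros, "When Is Approximate Counting for Conjunctive Queries Tractable?" *Proc. STOC*, 2021.

[13] M. Arenas, L.A. Croquevielle, R. Jayaram, and C. Riveros, "#NFA Admits an FPRAS: Efficient Enumeration, Counting, and Uniform Generation for Logspace Classes," *J. ACM*, vol. 68, no. 6, 2021.

[14] W. Feng, H. Guo, M. Jerrum, and J. Wang, "A Simple Polynomial-Time Approximation Algorithm for the Total Variation Distance between Two Product Distributions," *TheoretiCS*, vol. 2, 2023.

[15] W. Feng, L. Liu, and T. Liu, "On Deterministically Approximating Total Variation Distance," *Proc. SODA*, 2024.

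[16] M.B. Cohen and R. Peng, "$\ell_p$ Row Sampling by Lewis Weights," *Proc. STOC*, 2015.

[17] M. Langberg and L.J. Schulman, "Universal $\epsilon$-Approximators for Integrals," *Proc. SODA*, 2010.

[18] R.M. Karp, M. Luby, and N. Madras, "Monte-Carlo Approximation Algorithms for Enumeration Problems," *J. Algorithms*, vol. 10, no. 3, 1989.

[19] M. Inaba, N. Katoh, and H. Imai, "Applications of Weighted Voronoi Diagrams and Randomization to Variance-Based k-Clustering," *Proc. Symp. Computational Geometry*, 1994.

[20] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-Distilling Quantizers," arXiv:1812.03031.

[21] A. Bhattacharyya, S. Gayen, K.S. Meel, D. Myrisiotis, A. Pavan, and N.V. Vinodchandran, "On Approximating Total Variation Distance," *Proc. IJCAI*, 2023.
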